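# A short proof of the optimal rate for wavelet smoothing after jump detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antoniadis and Gijbels estimate a piecewise Sobolev function of order $m$, observed in white Gaussian noise of level $\tau$, by locating its jumps with a wavelet transform and projecting the data on a wavelet space on each estimated segment. We give a short proof of their risk bound $O(\tau^{4m/(2m+1)})$, uniformly over bounded subsets of their class. The proof does not condition on the estimated jumps and does not need their number to be correct.

We normalize the transform as in the original calculations. We also state two conditions on which those calculations rely: a non-vanishing condition on the primitive of the wavelet, and an upper bound on the threshold exponent. For differentiable Daubechies wavelets, and over the whole range of exponents originally allowed, we show that these conditions are necessary as well as sufficient.

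## 1 Introduction

A linear smoother loses its rate of convergence when the regression function has jumps. A natural remedy is to find the jumps first and then smooth between them. Two difficulties arise in the analysis of such a procedure. An estimated segment usually still contains a jump near one of its ends, and the segments depend on the noise that is being smoothed.

Several procedures of this kind attain the rate of the smooth case. They include the tapered series estimator of Oudshoorn (1998), which also attains Pinsker's constant; the boundary wavelet estimator of Park and Kim (2004); and the regression splines of Abramovich, Antoniadis and Pensky (2007). Penalized least squares, which chooses the segments and the fit together, is studied by Boysen et al. (2009) and Demaret et al. (2013).

Our subject is the main result, Proposition 2, of Antoniadis and Gijbels (2002), hereafter AG, whose locator refines that of Wang (1995). Theirs is the only earlier proof we know for this estimator. It first argues that the number of jumps is identified correctly and conditions on their estimated positions. It then splits $[0,1]$ at the true and estimated jumps, and compares two wavelet expansions on different intervals term by term.

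We replace this by one inequality, valid for *every* way of choosing cuts from the grid. For the bias, we write the function as a smooth function plus truncated polynomials, and move each truncation point to the nearest cut. For the noise, we sum a chi-square tail bound over all possible segments. Of the locator we then need only that it makes boundedly many cuts on average and places one near each jump.

The ingredients are classical. Subtracting polynomial jumps is a device of Fourier approximation associated with Krylov and Lanczos; see Eckhoff (1995). Controlling projected noise over all candidate spaces is standard in model selection; see Birgé and Massart (2001) and, for segmentations, Demaret et al. (2013, Proposition 1). The appendix of AG also introduces the noise coefficients of all grid intervals. No result of AG is used below.

Section 2 collects two facts about wavelets. Section 3 analyzes the smoother and the locator. Section 4 deduces the theorem and compares its hypotheses with those of AG, and Section 5 gives examples. The Appendix proves that the hypotheses cannot be dropped; it plays no part in the proof of the theorem.

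## 2 Wavelet transforms and wavelet spaces

Both facts in this section are known, and we include their short proofs.

Throughout, $\psi$ is a nonzero real Lipschitz function with integral zero and support in $[-A,A]$, where $A\ge1$. The differentiable Daubechies wavelets are of class $C^1$ and are therefore included (Daubechies (1992), Chapter 7). The primitive $\Psi(x)=\int_{-\infty}^x\psi$ is also supported in $[-A,A]$. The wavelet transform at scale $h$ is

$$Tf(x)=\frac1h\int_0^1\psi\Big(\frac{x-u}{h}\Big)f(u)\,du .$$

Let $0=t_0<\dots<t_{d+1}=1$, and let $f$ be absolutely continuous on each $(t_j,t_{j+1})$, with piecewise derivative $f'\in L_2$. Extend $f$ by zero outside $[0,1]$ and put $a_j=f(t_j+)-f(t_j-)$. Integration by parts on each piece gives

$$Tf(x)=\sum_{j=0}^{d+1}a_j\Psi\Big(\frac{x-t_j}{h}\Big)+r(x),\qquad |r(x)|\le h^{1/2}\|\Psi\|_2\|f'\|_2, \tag{1}$$

where $r(x)=\int_0^1\Psi((x-u)/h)f'(u)\,du$ is bounded by Cauchy–Schwarz. This is the usual reading of the transform as a smoothed derivative (Mallat and Hwang (1992)).

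For smoothing we use, as AG do, the wavelets on the interval of Cohen, Daubechies and Vial (1993), with regularity greater than an integer $m\ge1$. For large $J$, the first $M=2^J$ basis functions span a space $V[0,1]$ that contains the polynomials of degree less than $m$. This space has an orthonormal basis of scaling functions $\phi_1,\dots,\phi_M$, where $\phi_k$ is supported within $C/M$ of $k/M$ and $\|\phi_k'\|_\infty\le CM^{3/2}$. An affine change of variable gives a space $V(I)$ with orthonormal basis $(\phi_k^I)$ on every interval $I\subset[0,1]$. For $g$ in the Sobolev space $H^m(I)$,

$$\operatorname{dist}_{L_2(I)}\big(g,V(I)\big)^2\le CM^{-2m}\int_I (g^{(m)})^2 . \tag{2}$$

To see this for $I=[0,1]$, let $P$ be the orthogonal projection on $V[0,1]$. Given a dyadic interval $Q$ of length $1/M$, take an interval $Q^*\supset Q$ in $[0,1]$, of length at most $C/M$, containing all the supports that meet $Q$. Let $q$ be the Taylor polynomial of $g$ of degree $m-1$ at a point of $Q$. On $Q$ we have $g-Pg=(\mathrm{Id}-P)\big((g-q)\mathbf 1_{Q^*}\big)$, so

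$$\|g-Pg\|_{L_2(Q)}\le\|g-q\|_{L_2(Q^*)}\le|Q^*|^m\|g^{(m)}\|_{L_2(Q^*)}.$$

Now square and sum over $Q$. Rescaling to $I$ multiplies the constant by $|I|^{2m}\le1$.

## 3 Estimation in the white noise model

We observe

$$dY(t)=f(t)\,dt+\tau\,dW(t),\qquad 0\le t\le1,$$

where $W$ is a standard Wiener process. Given an integer $D$ and positive numbers $B,\kappa,S,K$, let $\mathcal H$ be the class of functions satisfying the following conditions.

**M1:** $\|f\|_\infty\le B$.

**M2:** $f$ has $d\le D$ jumps $t_1<\dots<t_d$, and $t_{j+1}-t_j>\kappa$ for $0\le j\le d$, where $t_0=0$ and $t_{d+1}=1$.

**M3:** $|f(t_j+)-f(t_j-)|\ge S$ for $1\le j\le d$.

**M4:** $f\in H^m(t_j,t_{j+1})$ for each $j$, and the piecewise derivative satisfies $\|f^{(m)}\|_2^2\le K$.

The class of AG is the union of these classes over $B$. From now on $\tau$ is small, and the positive constants $c,C$ do not depend on $\tau$ or on $f\in\mathcal H$.

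Every $f\in\mathcal H$ can be written, almost everywhere, as

$$f=g+\sum_{j=0}^d p_j\mathbf 1_{[t_j,1]},\qquad \|g^{(m)}\|_2^2\le K,\qquad \sup_{[0,1]}|p_j|\le C, \tag{3}$$

with $g\in H^m[0,1]$ and polynomials $p_j$ of degree less than $m$. Indeed, let $g$ be the $m$-fold integral from $0$ of the piecewise derivative $f^{(m)}$, so that $\|g\|_\infty$ and $\|g'\|_2$ are at most $\sqrt K$. On $(t_j,t_{j+1})$ the difference $f-g$ is a polynomial $q_j$ of degree less than $m$. It is bounded by $B+\sqrt K$ on an interval longer than $\kappa$, so Lagrange interpolation bounds its coefficients. Take $p_j=q_j-q_{j-1}$, with $q_{-1}=0$.

This also shows that $\|f'\|_2\le C$. The remainder in (1) is therefore at most $Ch^{1/2}$.

### 3.1 Smoothing between arbitrary cuts

Fix $\eta>0$ and take, following AG,

$$L=\log\tau^{-2},\qquad h=\tau^2L^{1+\eta},\qquad G=\tau^2\mathbb Z\cap[h,1-h].$$

Let $J$ be $\log_2(\tau^{-2})/(2m+1)$ rounded either way, so that $M\asymp\tau^{-2/(2m+1)}$. The grid $G$ has at most $\tau^{-2}$ points. The family $\mathcal I$ of intervals with endpoints in $G\cup\{0,1\}$ has at most $\tau^{-4}$ members.

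Any random points $\hat t_1<\dots<\hat t_{\hat d}$ of $G$, which we call *cuts*, divide $[0,1]$ into a family $\hat\pi\subset\mathcal I$ of $\hat d+1$ segments. The segmented wavelet estimator is

$$\hat f=\sum_{I\in\hat\pi}\sum_{k=1}^M\Big(\int_I\phi_k^I\,dY\Big)\phi_k^I . \tag{4}$$

Let $\Delta_j$ be the distance from $t_j$ to the nearest of the points $0,\hat t_1,\dots,\hat t_{\hat d},1$.

**Proposition 3.1** *However the cuts depend on the data, for every $f\in\mathcal H$,*

$$\mathbb E\|\hat f-f\|_2^2\le C\Big\{M^{-2m}+\sum_{j=1}^d\mathbb E\Delta_j+\tau^2M\,(1+\mathbb E\hat d)\Big\}.$$

**Proof:** Put $\hat V=\bigoplus_{I\in\hat\pi}V(I)$. For each fixed $I\in\mathcal I$ put $X_I=\sum_k(\int_I\phi_k^I\,dW)^2$, which has the $\chi^2_M$ distribution. By Pythagoras' theorem, for every outcome,

$$\|\hat f-f\|_2^2=\operatorname{dist}(f,\hat V)^2+\tau^2\sum_{I\in\hat\pi}X_I . \tag{5}$$

In (3), replace each $t_j$ by the nearest segment endpoint $s_j$, so that $s_0=0$. The function $p_j\mathbf 1_{[s_j,1]}$ lies in $\hat V$, and its $L_2$ distance from $p_j\mathbf 1_{[t_j,1]}$ is at most $C\Delta_j^{1/2}$. Summing (2) over the segments gives $\operatorname{dist}(g,\hat V)^2\le CM^{-2m}$. Since $d\le D$,

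$$\operatorname{dist}(f,\hat V)^2\le C\Big(M^{-2m}+\sum_{j=1}^d\Delta_j\Big).$$

For the noise we have, again for every outcome,

$$\sum_{I\in\hat\pi}X_I\le2M(\hat d+1)+\sum_{I\in\mathcal I}(X_I-2M)_+ .$$

The last sum runs over a fixed family. Since $y_+\le4e^{y/4}$ and $\mathbb Ee^{X_I/4}=2^{M/2}$, its expectation is at most $4\tau^{-4}(2/e)^{M/2}$, which tends to zero. Taking expectations in (5) completes the proof. $\square$

### 3.2 The jump locator

AG choose the cuts as follows. Fix $\alpha>0$, and put $\lambda=L^{-\alpha}$ and $h'=\tau^2\lceil L^{1+\eta}\rceil$, so that $h\le h'<h+\tau^2\le2h$. A point $x\in G$ is *marked* if $|TY(x)|>\lambda$, where

$$TY(x)=\frac1h\int_0^1\psi\Big(\frac{x-u}h\Big)dY(u)=Tf(x)+Z(x). \tag{6}$$

Here $Z(x)$ is a centred Gaussian variable with variance at most $\|\psi\|_2^2L^{-1-\eta}$.

A *chain* is a maximal run of consecutive marked grid points. It is *long* if its endpoints are more than $h'$ apart. Each long chain contributes one cut, at a point of the chain where $|TY|$ is largest (the leftmost, in case of a tie).

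We use two conditions, whose necessity is discussed in Section 4.

**A1:** $\Psi$ has no zero on some closed interval of length $1$.

**A2:** Either $\alpha<\eta/2$, or $\alpha=\eta/2$ and the functions $\psi$, $\psi(\cdot+1)$ are orthonormal.

**Proposition 3.2** *Under **A1** and **A2**, for every $f\in\mathcal H$ we have $\mathbb E\hat d\le C$ and $\mathbb E\Delta_j\le Ch$ for $1\le j\le d$.*

**Proof:** Call $x\in G$ *remote* if it is farther than $(A+2)h$ from each of $t_0,\dots,t_{d+1}$. For remote $x$, let $F_x$ be the event that $x$ and $x+h'$ are both marked. By (1), $|Tf|\le Ch^{1/2}$ at these two points. We claim that **A2** gives, uniformly in $x$ and $f$,

$$\mathbb P(F_x)=o(\tau^2). \tag{7}$$

If $\alpha<\eta/2$, then $\mathbb P(F_x)\le\mathbb P(|Z(x)|>\lambda/2)\le2\exp(-cL^{1+\eta-2\alpha})$, and (7) follows because $\tau^2=e^{-L}$.

If $\alpha=\eta/2$, note that on $F_x$ one of the variables $Z(x)\pm Z(x+h')$ exceeds $2\lambda-Ch^{1/2}$ in modulus. Since $\psi$ is Lipschitz, their variances are

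$$L^{-1-\eta}\|\psi\pm\psi(\cdot+h'/h)\|_2^2=2L^{-1-\eta}\big(1+O(1/L)\big).$$

The standardized level $z$ thus satisfies $z^2=2L+O(1)$, and $\mathbb P(F_x)\le2z^{-1}e^{-z^2/2}=o(\tau^2)$.

*The number of cuts.* The left endpoints of long chains are more than $h$ apart, so at most $(D+2)(2A+5)$ of them are not remote. A long chain starting at a remote point $x$ forces $F_x$. Hence $\mathbb E\hat d\le C+\sum_x\mathbb P(F_x)\le C$.

*A cut near each jump.* By **A1** and continuity, $|\Psi|\ge c_0>0$ on an interval $U\subset[-A,A]$ of length greater than $1$. Fix $1\le j\le d$. The grid points of the window $t_j+hU$ span at least $|U|h-2\tau^2>h'$. At each of them, $|Tf|\ge c_0S-Ch^{1/2}$ by (1). They are therefore all marked, and lie in one long chain, unless $\max_G|Z|>c_0S/2$. That event has probability at most $2\tau^{-2}\exp(-cL^{1+\eta})=o(\tau^2)$.

Apply (7) at the nearest remote point on each side of $t_j$. Outside an event of probability $o(\tau^2)$, there is an unmarked grid point on each side of the window, within $(A+5)h$ of $t_j$. The chain and its cut lie between these two points. Since $\Delta_j\le1$ always, $\mathbb E\Delta_j\le(A+5)h+o(\tau^2)$. $\square$

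## 4 The risk of the regression estimator

**Theorem 4.1** *Let $\hat f$ be the estimator (4), with the cuts of Section 3.2. Under **A1** and **A2**, as $\tau\to0$,*

$$\sup_{f\in\mathcal H}\mathbb E\|\hat f-f\|_2^2=O\big(\tau^{4m/(2m+1)}\big).$$

**Proof:** By Propositions 3.1 and 3.2, the risk is at most $C(M^{-2m}+h+\tau^2M)$. The first and last terms have order $\tau^{4m/(2m+1)}$, and $h=\tau^2L^{1+\eta}$ has smaller order. $\square$

AG state their result for $0<\alpha<(1+\eta)/2$, do not list **A1**, and print the transform with the factor $h^{-1/2}$ in place of $h^{-1}$. The next proposition, proved in the Appendix, shows that each of these three differences is forced. Put $f_*=S\mathbf 1_{[1/2,1]}$. It belongs to $\mathcal H$ when $D\ge1$, $\kappa<1/2$ and $B\ge S$.

**Proposition 4.2** *Let $0<\alpha<(1+\eta)/2$.*

*(i) If $\alpha>\eta/2$, the risk at $f=0$ tends to infinity.*

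*(ii) If **A2** holds and **A1** fails, the risk at $f_*$ is at least $c\tau^{2/(2m+1)}$.*

*(iii) If the factor $h^{-1}$ in (6) is replaced by $h^{-1/2}$, the risk at $f_*$ is at least $c\tau^{2/(2m+1)}$.*

For an orthonormal wavelet, **A2** simply says that $\alpha\le\eta/2$. Thus Theorem 4.1 covers every differentiable Daubechies wavelet and every pair $(\alpha,\eta)$ in the range of AG for which the conclusion of their Proposition 2 is true.

**Remarks**

1. The proof of Proposition 1 of AG relies on all three points. It takes the variance of $TY$ to be $\tau^2/h$, which is the normalization (6). It needs $\exp(-L^{1+\eta-2\alpha}/8)$ to be smaller than every power of $\tau$, which means $\alpha<\eta/2$. It also needs $|\int\psi(u-t)\operatorname{sign}(u)\,du|=2|\Psi(-t)|$ to stay away from zero for $|t|<1/2$, which is **A1** for the particular interval $[-1/2,1/2]$.

2. Choosing $B\ge\|f\|_\infty$ gives the rate for each $f$ in the class of AG, which is the form of their statement. Uniformity requires some bound. For fixed $\tau$ and an interior point $t\notin G$, the function $\mathbf 1_{[t,1]}$ lies in none of the finitely many possible spaces $\hat V$. The risk at $a\mathbf 1_{[t,1]}$ is therefore unbounded in $a$.

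3. The appendix of AG treats the noise coefficients as independent of the estimated jumps, although both come from the same observation. Proposition 3.1 needs no independence. It also tolerates the extra cuts that can come from side lobes of $\Psi$ or from the ends of $[0,1]$.

## 5 Examples

Condition **A1** holds when $\psi$ is the derivative of a cubic B-spline whose support is longer than $1$. AG use a wavelet based on the cubic B-spline for detection in their numerical work. For any $\psi$ as in Section 2, and so for every differentiable Daubechies wavelet, **A1** holds for the dilate $\psi(\cdot/b)$ once the constant $b$ is large enough. In both cases Theorem 4.1 applies for all $0<\alpha<\eta/2$.

We do not decide **A1** for all undilated Daubechies wavelets, but we check it for the first differentiable one, D6. Its filter, normalized to have sum $1$, is

$$(w_0,\dots,w_5)\approx(0.2352,\ 0.5706,\ 0.3252,\ -0.0955,\ -0.0604,\ 0.0249).$$

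Let $\phi$ be its scaling function, supported in $[0,5]$, and let $\Phi$ be the primitive of $\phi$. The two-scale equations and the orthogonality relation $w_0w_4+w_1w_5=0$ give $\psi=(w_5/w_0)\phi$ on $[0,1]$. By continuity of $\Psi$, it is enough to show that $\Phi>0$ on $(0,1]$.

Consider the functions $F$ that equal $0$ on $(-\infty,0)$, equal $1$ on $[5,\infty)$, and take values as in the first row below. Direct substitution shows that $RF=\sum_kw_kF(2\,\cdot-k)$ takes values as in the second row.

| | $[0,1)$ | $[1,2)$ | $[2,3)$ | $[3,5)$ |
|---|---|---|---|---|
| $F$ | $[0,2]$ | $[0,3]$ | $[0.2,2]$ | $[0.8,1.2]$ |
| $RF$ | $[0,1.9]$ | $[0.04,2.9]$ | $[0.25,1.7]$ | $[0.8,1.2]$ |

The iterates $R^n\mathbf 1_{[0,\infty)}$ converge to $\Phi$ as distributions, by the product formula for the Fourier transform of $\phi$. Hence $\Phi\ge0$ on $[0,1]$ and $\Phi\ge0.04$ on $[1,2]$. Since $\Phi=R\Phi$, we have $\Phi(x)\ge w_0\Phi(2x)$ for $x\le1$, and positivity on $(0,1]$ follows.

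## 6 Appendix: Proof of Proposition 4.2

Put $\beta=1+\eta-2\alpha>0$. A fixed set of $O(L^{1+\eta})$ grid points satisfies

$$\mathbb P\big(|Z|>\lambda/2\text{ somewhere on the set}\big)\le CL^{1+\eta}e^{-cL^\beta}\to0. \tag{8}$$

**(i)** Here $\beta<1$. Choose a real $s$ with $\int\psi(y)e^{-sy}dy\ne0$. A suitable multiple $v$ of $e^{sy}\mathbf 1_{[-A,A+3]}(y)$ satisfies $\psi*v\ge2$ on $[0,3]$ and $\psi*v=0$ on $(-\infty,-2A]$.

For $x\in[1/4,3/4]$, let $E_x$ be the event that a long chain starts in $[x-(2A+1)h,\,x+h]$. The signal $f_x=\lambda v((\cdot-x)/h)$ has transform $\lambda(\psi*v)((\cdot-x)/h)$. Under this signal, by (8), with probability at least $1/2$ the grid points of $[x,x+3h]$ are all marked and those of $[x-(2A+1)h,\,x-2Ah]$ are not. So $\mathbb P_{f_x}(E_x)\ge1/2$.

The likelihood ratio $d\mathbb P_{f_x}/d\mathbb P_0$ has second moment $\exp(\|f_x\|_2^2/\tau^2)=\exp(\|v\|_2^2L^\beta)$ under $\mathbb P_0$. Cauchy–Schwarz then gives $\mathbb P_0(E_x)\ge\frac14\exp(-\|v\|_2^2L^\beta)$. Summing over at least $c/h$ disjoint windows, we obtain $\mathbb E_0\hat d\ge\tau^{-2+o(1)}$.

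Finally, $\mathbb P(X_I<M/2)\le e^{M/4}\,\mathbb Ee^{-X_I/2}=(e/4)^{M/4}$ for each $I\in\mathcal I$. By (5),

$$\mathbb E_0\|\hat f\|_2^2\ge\frac{\tau^2M}{2}\Big(\mathbb E_0\hat d-\tau^{-4}(e/4)^{M/4}\Big)\ge M\tau^{o(1)}\to\infty .$$

**(ii)** The proof of (7) did not use **A1**. By (7) and (8), with probability tending to one, no $F_x$ occurs and $|Z|\le\lambda/2$ at all grid points within $(A+4)h$ of $\{0,1/2,1\}$.

Suppose that on this event a long chain starts at $x$. Then $x$ is not remote, so $[x,x+h']$ lies within $(A+4)h$ of one $t_j$. On this interval $Tf_*=a_j\Psi((\cdot-t_j)/h)$, which has a zero there because **A1** fails. At the nearest grid point, $|Tf_*|\le S\|\psi\|_\infty\tau^2/h\le\lambda/2$. That point belongs to the chain but is unmarked, a contradiction. Hence $\mathbb P(\hat d=0)\to1$.

When $\hat d=0$, the loss is at least $\|f_*-Pf_*\|_2^2$. The coefficients $\langle f_*,\phi_k\rangle$ are $O(M^{-1/2})$, so $\|(Pf_*)'\|_\infty\le CM$. The value $Pf_*(1/2)$ differs by at least $S/2$ from one of $0$ and $S$. Therefore $|f_*-Pf_*|\ge S/4$ on an interval of length $c/M$, and the risk is at least $c/M\asymp\tau^{2/(2m+1)}$.

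**(iii)** The statistic is now $h^{1/2}TY$. Its mean is $O(h^{1/2})$ and its standard deviation is $O(\tau)$. The probability that some grid point is marked is therefore at most $2\tau^{-2}\exp(-c\lambda^2/\tau^2)$, which tends to zero. Again $\mathbb P(\hat d=0)\to1$, and the last paragraph of (ii) applies. $\square$
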